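# Kolmogorov Entropy of the Time Axis for Minimax Rates in a Class of Incomplete Gaussian Functional Time Series: Conditional Distribution and Quantile Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Litimein et al. (2023) obtained a uniform convergence rate for the local linear estimator of a conditional distribution function from functional ergodic data with responses missing at random. Among Gaussian time series, their dependence condition admits only independent sequences. We determine the minimax uniform rate, up to constants, for a class of Gaussian series with arbitrary autocorrelation. We assume that the normalized scalar projections of the series have comparable variograms and that its small ball exponent satisfies a polynomial growth condition. The responses follow a Hölder model with martingale-type errors and are observed with probability bounded below. The rate is the one for independent data, with $\ln n$ replaced by the squared entropy integral of the observation times in the metric defined by the autocorrelation. A stabilized local linear estimator attains it without knowledge of the dependence or of the Hölder exponent. In this class, dependence does not affect the rate when the autocorrelation tends to zero, however slowly, whereas ergodic series can have arbitrarily slow rates. Under a slope condition, the same rate holds for conditional quantiles.

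**Keywords:** functional data; missing data; ergodic process; small ball probability; local linear estimation; Kolmogorov entropy; minimax rate

**MSC:** 62G20; 62M10; 62R10; 60G15

## 1. Introduction

Nonparametric estimation with a functional covariate is usually analyzed through two quantities. The small ball probability measures how many observations fall near a given curve [1]. Kolmogorov entropy measures the cost of treating a whole set of curves at once [2]. Local linear smoothing was developed in this setting in [3] and applied to conditional distribution functions in [4]. Laïb and Louani [5] used martingale methods to treat ergodic data, and Ling et al. [6] allowed the responses to be missing at random (MAR).

Litimein et al. [7] combined these features. Their Theorem 1 concerns the local linear estimator of the conditional cumulative distribution function (LLECCDF). At a fixed value of the response, it bounds the uniform error over a set $\mathcal C$ by

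$$O\big(\lambda_K^{k_1}+\lambda_J^{k_2}\big)+O_{a.co.}\left(\sqrt{\frac{\ln d_n}{n\psi(\lambda_K)}}\right).\tag{1}$$

Here $\lambda_K,\lambda_J$ are bandwidths, $k_1,k_2$ are Hölder exponents, $\psi$ is the small ball probability, and $d_n$ is the covering number of $\mathcal C$ at a radius $r_n=O(\ln n/n)$. Their Condition (H2) asks for a positive non-random lower bound on the probability of a small ball given the past. This is much stronger than ergodicity. As explained in Section 6, no Gaussian series satisfies it unless its terms are independent.

Later work also restricts the dependence. Chaouch and Bouchentouf [8] assume bounds on the conditional small ball probabilities that average out to the unconditional one. The uniform theorem of Matsuoka and Torrent [9] uses geometric strong mixing and bounds on joint small ball probabilities. Gao et al. [10] find the order of nearest neighbor radii under geometric mixing and finite local dimension, and Roy et al. [11] impose a condition on functional dependence measures. Delattre and Gaïffas [12] allow arbitrary dependence, but their rate is random, and they identify its order under $\beta$-mixing. Nobel [13] shows that no regression procedure is consistent for all ergodic processes. Minimax results with functional covariates are given in [14–16] for independent samples.

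The aim of this paper is to find the order of the minimax uniform error when no decay of dependence is assumed. We consider Gaussian series whose dependence is described by an autocorrelation function $\rho$ in the sense of Condition (G1) below. This includes all separable covariances and all stationary strongly mixing Gaussian series. Let $T_n(\varepsilon)$ be the covering number of $\{1,\dots,n\}$ in the semi-metric $\sqrt{2-2\rho(i-j)}$, and put

$$\mathcal E_n=1+\int_0^2\sqrt{\ln T_n(\varepsilon)}\,d\varepsilon .\tag{2}$$

Suppose that the conditional distribution function is $\beta$-Hölder in the covariate, with $\beta\le1$. Under the sampling condition (A1) and the small ball condition (G2), we prove that the minimax uniform error is of order $h_n^\beta$, where

$$h_n=\inf\big\{h>0:\ \psi(h)\ge e^{-\mathcal E_n^2}\big\}.\tag{3}$$

Both bounds hold for every $n$, with constants that do not depend on $\rho$. For Brownian curves and $\mathcal C$ a Cameron–Martin ball, the rate is $\mathcal E_n^{-\beta}$. We also characterize the autocorrelations for which $\mathcal E_n^2$ has its independent order $\ln n$. To our knowledge, matching bounds for arbitrary autocorrelation were not previously available. Under conditional small ball bounds like those of [7], which need no Gaussian assumption, our estimator with a deterministic bandwidth retains the rate (1).

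The main difficulty is to show that a strongly dependent series visits balls of radius of order $h_n$. We write the series as a sum of independent copies with geometrically decreasing weights. Each copy is used to select a subset of times at which the partial sum moves closer to the target, while the Gaussian width of the subset stays large. The opposite bound, that some smaller ball stays empty, is in the spirit of Gordon's escape theorem [17]. Related questions are clustering rates in Strassen's law [18] and entropy estimates for small ball capacities in Wiener space [19]. We use the covering argument of Kuelbs and Li [20] and the comparison behind Chevet's inequality [21]. Bounding the noise by the realized number of observations follows [12].

Section 2 defines the estimators. Section 3 states the upper bounds and Section 4 the lower bound. Section 5 computes the rate in examples. Sections 6 and 7 contain comments and conclusions, and Section 8 contains the proofs.

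## 2. Model and Estimators

### 2.1. LLECCDF: A Stabilized Version

Let $(X_i,Y_i,B_i)_{i\ge1}$ take values in $\mathcal F\times\mathbb R\times\{0,1\}$, where $(\mathcal F,d)$ is a separable semi-metric space. The $X_i$ have a common law, and $Y_i$ is observed only when $B_i=1$. We estimate $F(y|x)=\mathbb P(Y_i\le y\mid X_i=x)$ over a nonempty totally bounded set $\mathcal C$. The loss of an estimator $\widetilde F$ is

$$\mathcal R(\widetilde F)=\sup_{x\in\mathcal C}\ \sup_{y\in\mathbb R}\big|\widetilde F(y|x)-F(y|x)\big|.$$

Write $\mathcal B(x,h)$ for the closed ball, and set

$$\psi(h)=\inf_{x\in\mathcal C}\mathbb P\big(X_1\in\mathcal B(x,h)\big),\qquad \Psi(h)=-\ln\psi(h).$$

For each $h>0$, fix a maximal subset $\mathcal C_h$ of $\mathcal C$ whose points are more than $h$ apart, and let $N_h$ be its cardinality. The balls of radius $h/2$ around these points are disjoint, so

$$\ln N_h\le\Psi(h/2).\tag{4}$$

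Let $K$ be a kernel, $\alpha(\cdot,\cdot)$ a locating function, and $\tau>0$ a fixed number. For $z\in\mathcal C_h$, put

$$k_i=B_iK\big(d(X_i,z)/h\big),\qquad \alpha_i=\alpha(X_i,z)/h,\qquad I_i(y)=\mathbb 1_{\{Y_i\le y\}}.$$

Let $M_n(z,h)=\sum_{i\le n}k_i$, and write $\langle U\rangle=\sum_{i\le n}k_iU_i/M_n(z,h)$ for any sequence $(U_i)$. Define

$$\widehat F_{n,h}(y|z)=\langle I(y)\rangle-\langle\alpha\rangle\,\frac{\langle\alpha I(y)\rangle-\langle\alpha\rangle\langle I(y)\rangle}{\max\big(\langle\alpha^2\rangle-\langle\alpha\rangle^2,\ \tau\big)},\tag{5}$$

with the value $0$ if $M_n(z,h)=0$. At a general $x\in\mathcal C$, use the value at a fixed nearest point of $\mathcal C_h$.

If the weighted variance of the $\alpha_i$ is at least $\tau$, then (5) is the usual local linear intercept. The estimator differs from that of [7] in three ways: its denominator has a floor, it is computed on a net, and the response is not smoothed. Similar stabilizations and nets appear in [22,23].

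To select the bandwidth, put

$$M_n(h)=\min_{z\in\mathcal C_h}M_n(z,h),\qquad m(h)=h^{-2}\ln(N_h/h).$$

Let $\widehat h_n$ be the smallest $h\in\{2^{-1},2^{-2},\dots\}$ with $M_n(h)\ge m(h)$, and let $\widehat h_n=1/2$ if there is none. We write $\widehat F_n=\widehat F_{n,\widehat h_n}$.

As usual, $U_n=O_{a.co.}(v_n)$ means that $\sum_n\mathbb P(|U_n|>Cv_n)<\infty$ for some $C$.

### 2.2. Estimation of the Conditional Quantile

For $p\in(0,1)$, define

$$\mathrm{CQF}_p(x)=\inf\{y:F(y|x)\ge p\},\qquad \widehat{\mathrm{CQF}}_p(x)=\inf\{y:\widehat F_n(y|x)\ge p\}.$$

This does not require $\widehat F_n$ to be monotone. For statements on quantiles, we assume that there are $f_0,t_0>0$ such that

$$F(\mathrm{CQF}_p(x)-t\,|x)\le p-f_0t,\qquad F(\mathrm{CQF}_p(x)+t\,|x)\ge p+f_0t\tag{6}$$

for all $x\in\mathcal C$ and $0<t\le t_0$.

## 3. Uniform Convergence Rate

Let $\mathfrak F_i=\sigma((X_j,Y_j,B_j):j\le i)$ and $\mathcal G_i=\mathfrak F_i\vee\sigma(X_{i+1})$. The following conditions are used in both upper bounds.

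**(A1)** For some $p_0\in(0,1]$ and all $i$ and $y$, almost surely,

$$\mathbb P(Y_i\le y\mid\mathcal G_{i-1},B_i)=F(y|X_i),\qquad \mathbb P(B_i=1\mid\mathcal G_{i-1})\ge p_0.$$

**(A2)** For some $L>0$ and $\beta\in(0,1]$, we have $|F(y|x)-F(y|x')|\le L\,d(x,x')^\beta$ for all $x,x',y$.

**(A3)** The functions $K$ and $\alpha$ are measurable, $|\alpha(x',x)|\le d(x',x)$, and $K_0\mathbb 1_{[0,1]}\le K\le\mathbb 1_{[0,1]}$ for some $K_0>0$.

Condition (A1) is the Markov-type and MAR assumption of [7], written with the missingness indicators included in the past. It does not restrict the law of $(X_i)$. For example, its first part holds if the pairs $(Y_i,B_i)$ are generated from the $X_i$ by a MAR mechanism with independent external noise.

We first record what the estimator achieves in the setting of [7]. Let $\lambda_n\to0$ be deterministic bandwidths.

**(A4)** There are non-random $\psi_i(h)\ge0$ such that $\mathbb P(X_i\in\mathcal B(x,h)\mid\mathfrak F_{i-1})\ge\psi_i(h)$ for $x\in\mathcal C$. Moreover, $\sum_{i\le n}\psi_i(\lambda_n)\ge c_0n\psi(\lambda_n)$ for some $c_0>0$ and all large $n$.

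**Theorem 1.** *Assume (A1)–(A4) and $\ln(nN_{\lambda_n})=o(n\psi(\lambda_n))$. Then*

$$\mathcal R(\widehat F_{n,\lambda_n})=O(\lambda_n^\beta)+O_{a.co.}\left(\sqrt{\frac{\ln(nN_{\lambda_n})}{n\psi(\lambda_n)}}\right).\tag{7}$$

Suppose that $\lambda_n\ge2r_n$ and that $d_n$ is nondecreasing. Then $N_{\lambda_n}\le d_n$, and the summability condition in (H4) of [7] gives $\ln n=O(\ln d_n)$. So (7) is at least as good as (1), and it is uniform in $y$. Theorem 1 is a routine consequence of martingale inequalities and is included for comparison.

Our main results drop (A4) and use the following two conditions instead.

**(G1)** The space $\mathcal F$ is a separable Banach space and $d(x,x')=\|x-x'\|$. The $X_i$ are jointly Gaussian and centered, with common law $\gamma\ne\delta_0$. There are $\kappa\ge1$ and an autocorrelation function $\rho$ on $\mathbb Z$ such that, for all $f\in\mathcal F^*$ and all $i,j$,

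$$\kappa^{-1}d_\rho(i,j)\,\|f(X_1)\|_{L^2}\le\|f(X_i-X_j)\|_{L^2}\le\kappa\,d_\rho(i,j)\,\|f(X_1)\|_{L^2},$$

where $d_\rho(i,j)=\sqrt{2-2\rho(i-j)}$.

**(G2)** The set $\mathcal C$ is a compact subset of the support of $\gamma$. There are $C_0\ge1$ and $\nu>0$ such that

$$\Psi(Ah)\le C_0\big(A^{-\nu}\Psi(h)+1\big)\qquad\text{for all }A\ge1,\ h>0.$$

In (G1), $\rho$ is any real positive definite function with $\rho(0)=1$. The inequality in (G2) holds whenever $\Psi(h)\asymp h^{-\nu}$ as $h\to0$. We do not require small ball probabilities at different points of $\mathcal C$ to be comparable.

Define $\mathcal E_n$ and $h_n$ by (2) and (3), with the centers of the covering balls taken in $\{1,\dots,n\}$. In Theorems 2 and 3 and Corollary 1, the positive constants $c,C$ depend only on $\gamma,\mathcal C,\kappa,p_0,L,\beta,K_0$ and $\tau$. In particular, they do not depend on $n$ or $\rho$.

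**Theorem 2.** *Assume (A1)–(A3), (G1) and (G2).*

*(a) For every $n$ and every $h\in[Ch_n,1]$,*

$$\mathbb P\big(\mathcal R(\widehat F_{n,h})>Ch^\beta\big)\le Ce^{-c\mathcal E_n^2}.$$

*(b) For every $n$, the estimator with data-driven bandwidth satisfies*

$$\mathbb E\,\mathcal R(\widehat F_n)\le Ch_n^\beta .$$

*(c) If $\mathcal E_n\to\infty$, then $\limsup_n h_n^{-\beta}\mathcal R(\widehat F_n)\le C$ almost surely. If (6) also holds, then almost surely*

$$\limsup_n\ h_n^{-\beta}\sup_{x\in\mathcal C}\big|\widehat{\mathrm{CQF}}_p(x)-\mathrm{CQF}_p(x)\big|\le C/f_0.$$

Both theorems are proved in Section 8.

## 4. Optimality of the Rate

Fix the law of a covariate series satisfying (G1) and (G2). Let $\mathcal P$ be the set of laws of $(X_i,Y_i,B_i)_{i\ge1}$ that have this covariate law and satisfy (A1) and (A2) with given $p_0,L,\beta$. The lower bound below thus applies to each covariate series separately, even when its law is known.

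**Theorem 3.** *Assume (G1) and (G2). For every $n$, there are $x_n\in\mathcal C$ and two laws $\mathbb P_0,\mathbb P_1\in\mathcal P$ without missing responses, with conditional distribution functions $F_0,F_1$, such that every estimator $\widetilde F$ based on $n$ observations satisfies*

$$\max_{j=0,1}\ \mathbb P_j\big(|\widetilde F(0|x_n)-F_j(0|x_n)|\ge ch_n^\beta\big)\ge\frac25 .$$

*Both laws satisfy (6) with constants depending only on $p$, and the same lower bound holds for estimating $\mathrm{CQF}_p(x_n)$.*

Theorems 2 and 3 give the following characterization.

**Corollary 1.** *Under (G1) and (G2), for every $n$,*

$$ch_n^\beta\le\inf_{\widetilde F}\ \sup_{\mathcal P}\ \mathbb E\,\mathcal R(\widetilde F)\le Ch_n^\beta.$$

*The minimax risk tends to zero if and only if $\mathcal E_n\to\infty$. If $\Psi(h)\asymp h^{-\nu}$ as $h\to0$, it is of order $\mathcal E_n^{-2\beta/\nu}$.*

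## 5. Examples

**Marginal laws.** Put $\varphi(h)=-\ln\mathbb P(\|X_1\|\le h)$. If $\mathcal C$ lies in the Cameron–Martin ball of radius $R$, then $\varphi\le\Psi\le\varphi+R^2/2$; see (F3) in Section 8. For Brownian motion in $C[0,1]$ or $L^2[0,1]$, we have $\varphi(h)\asymp h^{-2}$. For fractional Brownian motion with Hurst index $\mathsf H$, we have $\varphi(h)\asymp h^{-1/\mathsf H}$ [24]. The minimax rates over compact subsets of such balls are therefore $\mathcal E_n^{-\beta}$ and $\mathcal E_n^{-2\beta\mathsf H}$.

**Separable covariances.** Take any $\gamma$ and $\rho$. Let $(e_l)$ be an orthonormal basis of the Cameron–Martin space of $\gamma$. Let $\xi^{(1)},\xi^{(2)},\dots$ be independent centered stationary Gaussian sequences with covariance $\rho$. Then $X_i=\sum_l\xi_i^{(l)}e_l$ satisfies (G1) with $\kappa=1$.

**Non-separable covariances.** Let $(X_i)$ be any nonzero centered stationary Gaussian series such that

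$$\limsup_{k\to\infty}\ \sup_f\ \mathrm{Corr}\big(f(X_1),f(X_{1+k})\big)<1,\tag{8}$$

where $f$ ranges over functionals of positive variance. Then, for some $k_0$ and $c>0$ and all $k\ge1$,

$$c\|f(X_1)\|_{L^2}\le\|f(X_{1+kk_0}-X_1)\|_{L^2}\le k_0\|f(X_{1+k}-X_1)\|_{L^2}.$$

Hence (G1) holds with $\rho=\mathbb 1_{\{0\}}$, and $\mathcal E_n^2\asymp\ln n$. Strong mixing at any speed implies (8), because a centered Gaussian pair with correlation $r$ falls in the positive quadrant with probability $1/4+\arcsin(r)/(2\pi)$.

The next result describes the possible growth of $\mathcal E_n$.

**Proposition 1.**

*(a) We always have $\mathcal E_n\le1+2\sqrt{\ln n}$. Moreover, $\mathcal E_n^2\asymp\ln n$ if and only if, for some $c\in(0,1)$ and all large $n$,*

$$\#\{0\le k<n:\rho(k)\ge1-c\}\le n^{1-c}.$$

*This holds in particular if $\rho(k)\to0$.*

*(b) If $(X_i)$ is stationary and ergodic and satisfies (G1), then $\mathcal E_n\to\infty$.*

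*(c) Let $1\le l_1<l_2<\cdots$ be integers, and put*

$$\rho(k)=\prod_{j\ge1}\cos^2(\pi k2^{-l_j}),\qquad J_n=\#\{j:2^{l_j}\le n\}.$$

*The separable series with this autocorrelation is ergodic, and $cJ_n\le\mathcal E_n^2\le CJ_n\ln J_n$ for large $n$.*

Take $l_j=\lceil j^{1/\theta}\rceil$ with $0<\theta<1$. With Brownian marginals and $\mathcal C$ a Cameron–Martin ball, the minimax rate is then $(\ln n)^{-\theta\beta/2+o(1)}$. For independent curves it is $(\ln n)^{-\beta/2}$. Faster growth of $l_j$ gives arbitrarily slow rates.

## 6. Discussion and Comments

- *The conditional small ball assumption:* Suppose that $(X_i)$ is Gaussian and that $X_i$ is not independent of its predecessors. Then $f(X_i)$ is correlated with $g(X_j)$ for some $j<i$ and $f,g\in\mathcal F^*$. Given $g(X_j)=s$, the probability that $|f(X_i)-f(x)|\le h\|f\|$ tends to zero as $|s|\to\infty$. Thus $\mathbb P(X_i\in\mathcal B(x,h)\mid\mathfrak F_{i-1})$ has no positive non-random lower bound. Condition (H2)(i) of [7] therefore excludes every dependent series covered by Theorem 2.

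- *The rate under ergodicity alone:* In the Brownian example, (7) with $\lambda_n=C(\ln n)^{-1/2}$ and $C$ large would give the rate $(\ln n)^{-\beta/2}$. By Theorem 3 and Proposition 1(c), there are ergodic series with the same marginal law for which no estimator has this minimax rate. So the sample size and the marginal law do not determine the rate.

- *The two entropies:* The lower bound in Theorem 3 concerns a single point of $\mathcal C$. Under (G1) and (G2), uniformity over $\mathcal C$ therefore costs only a constant factor compared with the hardest point. The order of the error is determined by $\psi$ and by the entropy of the observation times.

## 7. Concluding Remarks

Under (A1), (A2), (G1) and (G2), the effect of serial dependence on the minimax uniform rate is described by the single number $\mathcal E_n$. The estimator $\widehat F_n$ attains this rate without using $\rho$, $\gamma$, $\beta$, $L$ or $p_0$.

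The characterization does not cover non-Gaussian series, or Gaussian series whose projections have incomparable variograms. Condition (G2) excludes slowly varying small ball exponents, such as those of finite-dimensional covariates. The convergence in Theorem 2(c) is almost sure, and we do not claim almost complete convergence. Exact constants and smoothness $\beta>1$ are not treated.

## 8. Proofs

Whenever (G1) and (G2) are assumed, we use the following notation. Let $X$ have law $\gamma$, and let $(H,|\cdot|)$ be its Cameron–Martin space. In Lemmas 5–9, we may replace $\mathcal F$ by the support of $\gamma$, which is the closure of $H$. Let $\mathbb K$ and $\mathbb U$ be the closed unit balls of $H$ and $\mathcal F$. The set $\mathbb K$ is compact in $\mathcal F$, so $\|v\|\le\sigma|v|$ on $H$ for some $\sigma$. For $f\in\mathcal F^*$, put $|f|=\|f(X)\|_{L^2}=\sup_{\mathbb K}f$.

Let $(\xi_t)$ be a centered stationary Gaussian sequence with covariance $\rho$, independent of everything else. For a finite nonempty set $S$ of times and for $w\ge1$, define

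$$w(S)=\mathbb E\max_{t\in S}\xi_t,\qquad w_n=w(\{1,\dots,n\}),\qquad \mathfrak h(w)=\inf\{h>0:\Psi(h)\le w^2\}.$$

Thus $h_n=\mathfrak h(\mathcal E_n)$. We call $w(S)$ the width of $S$. Decreasing $\nu$ preserves (G2), so in the lemmas we take $\nu\le2$.

We use four classical facts.

**(F1)** *Concentration* [25,26]. Call a real Borel function $G$ of a centered Gaussian vector $\Lambda$-Lipschitz if it changes by at most $\Lambda|v|$ under translation by any Cameron–Martin vector $v$. Then $\mathbb Ee^{s(G-\mathbb EG)}\le e^{\Lambda^2s^2/2}$ for all real $s$. A one-sided deviation of more than $r$ from the mean, or from a median, has probability at most $e^{-r^2/(2\Lambda^2)}$.

Every coordinate of a unit Cameron–Martin vector of $(X_t)_{t\in S}$ lies in $\mathbb K$. Hence maxima and minima of $1$-Lipschitz functions of the individual $X_t$ are $1$-Lipschitz. The same holds for $(\xi_t)$, and the exponential moment bound gives

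$$w(S_1\cup\dots\cup S_N)\le\max_j w(S_j)+\sqrt{2\ln N}.\tag{9}$$

**(F2)** *Sudakov–Fernique inequality* [27]. Let $(U_s)$ and $(V_s)$ be Gaussian processes on a countable set, with $\mathbb EU_s=\mathbb EV_s$ and $\mathrm{Var}(U_s-U_t)\le\mathrm{Var}(V_s-V_t)$ for all $s,t$. Then $\mathbb E\sup U_s\le\mathbb E\sup V_s$.

**(F3)** *Anderson and Cameron–Martin inequalities* [25]. For any centered Gaussian measure $\gamma$, any $z\in\mathcal F$ and any Cameron–Martin vector $v$,

$$\gamma(z+r\mathbb U)\le\gamma(r\mathbb U),\qquad \gamma(v+r\mathbb U)\ge e^{-|v|^2/2}\gamma(r\mathbb U).$$

In particular, $\varphi\le\Psi$.

**(F4)** *Theorems of Sudakov, Dudley and Talagrand* [21,28]. With absolute constants,

$$c\,\varepsilon\sqrt{\ln T_n(\varepsilon)}\le w_n\le C\int_0^2\sqrt{\ln T_n(s)}\,ds.$$

There is also a probability measure $\mu$ on $\{1,\dots,n\}$ such that, for every $t\le n$,

$$\int_0^2\sqrt{-\ln\mu\{s:d_\rho(s,t)\le\varepsilon\}}\;d\varepsilon\le Cw_n.$$

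### 8.1. Proof of the Main Theorems

**Proof of Theorem 1.** We use two lemmas that hold for any covariate sequence.

**Lemma 1.** *Assume (A1)–(A3). There is $C=C(L,\tau)$ such that, for $h,m>0$ and $0<\varepsilon\le1$,*

$$\mathbb P\big(\exists n:\ M_n(h)\ge m,\ \ \mathcal R(\widehat F_{n,h})>C(h^\beta+\varepsilon)\big)\le8N_h\varepsilon^{-1}e^{-2m\varepsilon^2}.$$

**Lemma 2.** *Let $D_i\in\{0,1\}$ be adapted to a filtration $(\mathcal A_i)$. Suppose that $\mathbb P(D_i=1\mid\mathcal A_{i-1})\ge\pi_i\ge0$, where $(\pi_i)$ is predictable. Then, for $m>0$,*

$$\mathbb P\Big(\sum_{i\le n}\pi_i\ge m,\ \ \sum_{i\le n}D_i\le m/2\Big)\le e^{-m/8}.$$

Put $h=\lambda_n$. For $z\in\mathcal C_h$, apply Lemma 2 with

$$D_i=B_i\mathbb 1_{\{X_i\in\mathcal B(z,h)\}},\qquad \mathcal A_i=\mathfrak F_i,\qquad \pi_i=p_0\psi_i(h).$$

It shows that $M_n(h)\ge m:=K_0p_0c_0n\psi(h)/2$ outside an event of probability at most $N_he^{-cn\psi(h)}$. These probabilities are summable.

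Now apply Lemma 1 with $\varepsilon^2=2\ln(nN_h)/m$, which tends to zero. Its bound is at most $C\sqrt n\,N_h(nN_h)^{-4}$, which is also summable. □

**Proof of Theorem 2.** Put

$$v_n(\varepsilon)=\#\{k\in\mathbb Z:\ |k|<n,\ d_\rho(k,0)\le\varepsilon\},\qquad \mathcal I_n=\int_0^2\sqrt{\ln\frac{3n}{v_n(\varepsilon)}}\;d\varepsilon.$$

We need three more lemmas. The first is a finite version of the Dudley–Fernique theorem for stationary processes. The third contains the main work.

**Lemma 3.** *With absolute constants, $1+w_n\asymp\mathcal E_n\asymp\mathcal I_n$.*

**Lemma 4.** *Assume (G1) and (G2). The function $\mathfrak h$ is finite and nonincreasing, and it tends to zero. For $w\ge1$ and $\Lambda\ge1$,*

$$\mathfrak h(w)\ge cw^{-2/\nu},\qquad \mathfrak h(w)\le C_\Lambda\,\mathfrak h(\Lambda w).$$

**Lemma 5.** *Assume (G1) and (G2). There are constants $c_1,C,w_*$, independent of $n$ and $\rho$, such that for $w_n\ge w_*$ and $x\in\mathcal C$,*

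$$\mathbb P\Big(\#\{i\le n:\|X_i-x\|\le C\mathfrak h(w_n)\}<e^{w_n^2/10}\Big)\le2e^{-c_1w_n^2}.$$

Write $w=w_n$. If $w$ is below any fixed constant, then $h_n$ is bounded below. Since $\mathcal R(\widehat F_{n,h})\le2+2/\tau$, parts (a) and (b) then hold with $C$ large. We may therefore assume that $w$ is large.

By Lemmas 3 and 4, $h_n\asymp\mathfrak h(w)$. By Lemma 4 and (4), we can choose $C_1$ so that every $h\ge C_1h_n$ exceeds the radius in Lemma 5 and satisfies

$$\ln N_h\le c_1w^2/2,\qquad h\ge cw^{-2/\nu}.\tag{10}$$

For each $z\in\mathcal C_h$, apply Lemma 5. Then apply Lemma 2 with $D_i$ as above, $\mathcal A_i=\mathcal G_i$ and $\pi_i=p_0\mathbb 1_{\{X_i\in\mathcal B(z,h)\}}$. A union bound gives

$$\mathbb P\big(M_n(h)<m_*\big)\le Ce^{-cw^2},\qquad m_*=\tfrac12K_0p_0e^{w^2/10}.\tag{11}$$

Part (a) follows from (10), (11) and Lemma 1 with $m=m_*$ and $\varepsilon=h$.

For (b), let $h^*$ be the power of $2$ in $[C_1h_n,2C_1h_n)$. For large $w$, we have $h^*\le1/2$, and (10) gives $m(h^*)\le Cw^{2+4/\nu}\le m_*$. The counts $M_n(h)$ increase with $n$. Hence, on the event $M_n(h^*)\ge m_*$, every $n'\ge n$ satisfies

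$$\widehat h_{n'}\le h^*,\qquad M_{n'}(\widehat h_{n'})\ge m(\widehat h_{n'}).$$

Apply Lemma 1 to each dyadic $h\le h^*$, with $m=m(h)$ and $\varepsilon=h$. Its bound is at most $8h$, and these bounds sum to $16h^*$. Since $e^{-cw^2}\le Ch_n$ by Lemma 4, we obtain

$$\mathbb P\Big(\sup_{n'\ge n}\mathcal R(\widehat F_{n'})>Ch_n^\beta\Big)\le Ch_n.\tag{12}$$

The loss is bounded and $h_n\le Ch_n^\beta$, so (b) follows.

For (c), let $n_j$ be the first $n$ with $h_n\le2^{-j}$. By (12) and the Borel–Cantelli lemma, almost surely $\sup_{n\ge n_j}\mathcal R(\widehat F_n)\le C2^{-j\beta}$ for all large $j$. Every $n$ with $2^{-j-1}<h_n\le2^{-j}$ satisfies $n\ge n_j$. This proves the first claim.

Finally, suppose that $\mathcal R(\widehat F_n)/f_0<t\le t_0$. By (6), $\widehat F_n(y|x)<p$ for all $y\le\mathrm{CQF}_p(x)-t$, while $\widehat F_n(\mathrm{CQF}_p(x)+t\,|x)>p$. So the quantile error is at most $t$, which proves the second claim. □

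**Proof of Theorem 3.** The proof rests on the following lemma.

**Lemma 6.** *Assume (G1) and (G2). There is $c_2>0$, independent of $n$ and $\rho$, such that for every $n$ some non-random $x_n\in\mathcal C$ satisfies*

$$\mathbb P\Big(\min_{i\le n}\|X_i-x_n\|\ge c_2h_n\Big)\ge1-e^{-2}.$$

Put $g(x)=L\big((c_2h_n)^\beta-\|x-x_n\|^\beta\big)_+$. Let $(\epsilon_i)$ be independent standard normal variables, independent of $(X_i)$. Under $\mathbb P_j$, take $B_i=1$ and $Y_i=jg(X_i)+\epsilon_i$. Then $F_j(y|x)=\Phi(y-jg(x))$, where $\Phi$ is the standard normal distribution function. Conditions (A1), (A2) and (6) hold.

The two quantiles at $x_n$ differ by $L(c_2h_n)^\beta$. Since $h_n\le\mathfrak h(1)$, the two values $F_j(0|x_n)$ also differ by at least a constant times $h_n^\beta$.

On the event of Lemma 6, the two samples coincide. Any estimator then misses one of the two targets by at least half their distance. So the two error probabilities sum to at least $1-e^{-2}>4/5$. □

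**Proof of Proposition 1.** (a) The first bound follows from $T_n\le n$. The counting condition gives $v_n(\sqrt{2c})\le2n^{1-c}$, hence $\mathcal I_n^2\ge2c^2\ln n$. Conversely, for every $\varepsilon\in(0,2)$,

$$\mathcal I_n\le\varepsilon\sqrt{\ln(3n)}+2\sqrt{\ln\big(3n/v_n(\varepsilon)\big)}.$$

If $\mathcal I_n^2\asymp\ln n$, a small fixed $\varepsilon$ therefore satisfies $v_n(\varepsilon)\le n^{1-c'}$ for some $c'>0$ and all large $n$. This gives the counting condition. Lemma 3 transfers both directions to $\mathcal E_n$.

(b) Take $f$ with $|f|=1$. By ergodicity, $\max_{i\le n}f(X_i)\uparrow\infty$ almost surely. By (F2), its expectation is at most $\kappa w_n$. So $w_n\to\infty$, and Lemma 3 applies.

(c) Each factor is positive definite, and so is the product. Write $J=J_n$. Shifting $k$ by $2^{l_J-1}$ leaves the first $J-1$ factors unchanged and turns the $J$th from $\cos^2$ into $\sin^2$. By induction, the product of the first $J$ factors has mean $2^{-J}$ over its period $2^{l_J}\le n$. Hence

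$$\sum_{0\le k<n}\rho(k)\le2n2^{-J}.$$

It follows that $\rho(k)\to0$ along a set of density one. Any two finite families of variables $f(X_i)$ thus become asymptotically uncorrelated, and so asymptotically independent, along a set of shifts of density one. The series is therefore weakly mixing, and in particular ergodic. The same inequality gives $v_n(1)\le8n2^{-J}$, so $\mathcal E_n^2\ge cJ$ by Lemma 3.

For the upper bound, note that

$$d_\rho(s,t)^2\le2\sum_{j\le J}\sin^2\big(\pi(s-t)2^{-l_j}\big)+\frac{8\pi^2}{3}\,\frac{(s-t)^2}{n^2}.$$

Map $t$ to the point of $[0,1]^{J+1}$ formed by $t/n$ and the fractional parts of $t2^{-l_j}$, $j\le J$. Then $d_\rho$ is at most six times the Euclidean distance between images. Cutting the cube into small cubes gives $T_n(\varepsilon)\le(1+6\sqrt{J+1}/\varepsilon)^{J+1}$. Integration completes the proof. □

### 8.2. Proof of the Technical Lemmas

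**Proof of Lemma 1.** Fix $z\in\mathcal C_h$, and write $F(E|x)$ for the conditional probability of a set $E$. Let $y_j$ be the quantiles of $F(\cdot|z)$ at the levels $j\varepsilon\in(0,1)$. Consider the half-lines $(-\infty,y_j]$ and $(-\infty,y_j)$, of which there are at most $2/\varepsilon$. After adding $\emptyset$ and $\mathbb R$ to this family, every $(-\infty,y]$ lies between two members whose $F(\cdot|z)$-probabilities differ by at most $\varepsilon$. Condition (A2) extends to open half-lines by taking limits.

Let $E$ be one of these half-lines, and let $(\omega_i)$ be either $(1)$ or $((1+\alpha_i)/2)$. In both cases $0\le k_i\omega_i\le k_i\le1$. By (A1) and Hoeffding's lemma,

$$\exp\Big(\pm4\varepsilon\sum_{i\le n}k_i\omega_i\big(\mathbb 1_E(Y_i)-F(E|X_i)\big)-2\varepsilon^2M_n(z,h)\Big)$$

is a supermartingale starting at $1$. If the signed sum exceeds $\varepsilon M_n(z,h)$ while $M_n(z,h)\ge m$, the supermartingale exceeds $e^{2m\varepsilon^2}$. By the maximal inequality, this happens for some $n$ with probability at most $e^{-2m\varepsilon^2}$. There are at most $8N_h/\varepsilon$ choices of $z$, $E$, $\omega$ and the sign.

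Put $U_i=I_i(y)-F(y|z)$. Outside the exceptional events, if $M_n(h)\ge m$, then monotonicity in $y$ and (A2) give $|\langle\omega U\rangle|\le2\varepsilon+Lh^\beta$ for all $y$ and both choices of $\omega$. Since $|\langle\alpha\rangle|\le1$, formula (5) yields

$$|\widehat F_{n,h}(y|z)-F(y|z)|\le(1+4/\tau)(2\varepsilon+Lh^\beta).$$

Every $x\in\mathcal C$ is within $h$ of its net point, which adds at most $Lh^\beta$. □

**Proof of Lemma 2.** The process $\exp\sum_{i\le n}\big((1-e^{-1})\pi_i-D_i\big)$ is a supermartingale starting at $1$. On the stated event it is at least $e^{m/8}$. Apply Markov's inequality. □

**Proof of Lemma 3.** Dudley's bound gives $1+w_n\le C\mathcal E_n$.

Take a maximal set of times in $\{1,\dots,n\}$ that are more than $2\varepsilon$ apart for $d_\rho$. The translates by these times of the set counted by $v_n(\varepsilon)$ are disjoint and lie in an interval of fewer than $3n$ integers. Thus $T_n(2\varepsilon)\le3n/v_n(\varepsilon)$. Since also $\mathcal I_n\ge2\sqrt{\ln(3/2)}$, we get $\mathcal E_n\le C\mathcal I_n$.

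Finally, let $\mu$ be the measure in (F4). For each $\varepsilon$,

$$\sum_{t\le n}\mu\{s:d_\rho(s,t)\le\varepsilon\}\le v_n(\varepsilon).$$

So at least half of the terms are at most $2v_n(\varepsilon)/n$. Averaging the bound in (F4) over $t$ gives $\mathcal I_n\le2\sqrt{\ln6}+Cw_n$. □

**Proof of Lemma 4.** Since $\mathcal C$ is a compact subset of the support, $\Psi(h)$ is finite for every $h>0$ and tends to $0$ as $h\to\infty$. Since $\gamma\ne\delta_0$, it tends to $\infty$ as $h\to0$. So $\mathfrak h$ is positive, finite and nonincreasing, and it tends to zero.

Choose $\bar h$ with $\Psi(\bar h)\ge2C_0$. For $h\le\bar h$, Condition (G2) with $A=\bar h/h$ gives $\Psi(h)\ge(\bar h/h)^\nu$. Hence $\mathfrak h(w)\ge\bar h\,w^{-2/\nu}$.

If $w^2\ge2C_0$ and $A^\nu=2C_0\Lambda^2$, then

$$\Psi\big(2A\mathfrak h(\Lambda w)\big)\le C_0\big(A^{-\nu}\Lambda^2w^2+1\big)\le w^2.$$

So $\mathfrak h(w)\le2A\mathfrak h(\Lambda w)$. For smaller $w$, the ratio $\mathfrak h(w)/\mathfrak h(\Lambda w)$ is at most $\mathfrak h(1)/\mathfrak h(\Lambda\sqrt{2C_0})$. □

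The proof of Lemma 5 needs three auxiliary results. The first is known; see [20] for (a) and [29] for (b).

**Lemma 7.**

*(a) For $R,\eta,s>0$, the set $R\mathbb K$ can be covered by $N$ balls of $\mathcal F$ of radius $\eta$, with $\ln N\le\varphi(s\eta/2)+s^2R^2/2$.*

*(b) If $\Psi(r)\le b^2$ with $b>0$, then $\mathcal C\subset\sqrt2\,b\,\mathbb K+r\mathbb U$.*

**Proof.** (a) Let $v_1,\dots,v_N\in R\mathbb K$ be more than $\eta$ apart. The balls $sv_j+(s\eta/2)\mathbb U$ are disjoint. By (F3), each has measure at least $\exp(-s^2R^2/2-\varphi(s\eta/2))$. A maximal such family gives the covering.

(b) Suppose that $x$ lies outside this closed convex set. Then some $f\in\mathcal F^*$ satisfies $f(x)>\sqrt2\,b|f|+r\|f\|$. Hence

$$\mathbb P(\|X-x\|\le r)\le\mathbb P\big(f(X)>\sqrt2\,b|f|\big)<e^{-b^2},$$

so $x\notin\mathcal C$. □

Fix a countable dense subset $H_0$ of $H$ consisting of nonzero vectors of the form $\mathbb E[f(X)X]$ with $f\in\mathcal F^*$. Put

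$$A_0=1000\kappa^7,\qquad q=\Big(1-\frac1{400\kappa^8}\Big)^{1/4}.$$

The next lemma shortens a Cameron–Martin vector by a fixed factor, at the price of a small loss of width.

**Lemma 8.** *Assume (G1). Let $S$ be a finite nonempty set of times and $W=w(S)$. Let $u\in H_0$, $\eta>0$ and $b=2+2\sqrt{\varphi(\eta/2)}$. Suppose that*

$$\max\big(|u|,\ A_0(\sqrt W+b)\big)\le a\le W.$$

*Then there are a nonempty set $S'\subset S$ and a number $r\ge0$, both measurable functions of $(X_t)_{t\in S}$, such that $\mathbb Ee^{r^2/4}\le2$ and*

$$w(S')\ge W-\frac{a^2}W,\qquad u+X_t\in(q^2a+r)\mathbb K+\eta\mathbb U\quad\text{for all }t\in S'.$$

*Here $w(S')$ is the deterministic set function $w$ evaluated at $S'$.*

**Proof.** *Step 1: decomposition along $u$.* Write $e=u/|u|=\mathbb E[g(X)X]$, where $g\in\mathcal F^*$ and $|g|=1$. Put $\Pi z=z-g(z)e$. On $H$, the map $\Pi$ is the orthogonal projection onto $e^\perp$. Also, $\Pi X$ is independent of $g(X)$. Define

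$$V(z)=\min\{|v|:\ v\in H,\ v\perp e,\ \|\Pi z-v\|\le\eta\},$$

$$Q(z)=\sqrt{g(z)^2+V(z)^2},\qquad G(z)=\sqrt{(|u|+g(z))^2+V(z)^2}.$$

The minimum exists because $H$ is dense and $\mathbb K$ is compact. All three functions are $1$-Lipschitz in the sense of (F1), and

$$u+z\in G(z)\mathbb K+\eta\mathbb U.\tag{13}$$

By separation of closed convex sets,

$$V(z)=\sup\{f(\Pi z)-\eta\|f\|:\ f\in\mathcal F^*,\ |f\circ\Pi|\le1\}.$$

Moreover, $Q$ is the supremum of $s_1g+s_2V$ over $s_1^2+s_2^2\le1$, $s_2\ge0$. Since $g(X)$ and $f(\Pi X)$ are uncorrelated, it follows that

$$Q=\sup_j(\ell_j-\vartheta_j),\qquad \ell_j\in\mathcal F^*,\quad|\ell_j|\le1,\quad\vartheta_j\ge0.\tag{14}$$

By separability of $\mathcal F$, the family can be taken countable.

Anderson's inequality, applied to $\Pi X$ conditionally on $g(X)$, shows that $V(\sqrt2X)=0$ with probability at least $e^{-\varphi(\eta/2)}$. The lower tail bound in (F1) then gives $\mathbb EV(\sqrt2X)\le2\sqrt{\varphi(\eta/2)}$. Therefore

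$$\mathbb EQ(\sqrt2X)\le b.\tag{15}$$

*Step 2: three maxima.* Put $\mu=1/(100\kappa^6)$ and $\theta=\mu a/W$. The hypotheses give

$$\theta\le\tfrac12,\qquad\theta^2W\ge100\kappa^2,\qquad\theta W\ge4b.\tag{16}$$

Define, with maxima over $t\in S$,

$$Z_0=\max\xi_t,\qquad Z_1=\max\big(\xi_t-\theta g(X_t)\big),\qquad Z_2=\max\big(\xi_t+2\theta Q(X_t)\big).$$

We have $\mathbb EZ_0=W$. The lower bound in (G1) and (F2) give

$$\mathbb EZ_1\ge W\sqrt{1+\theta^2/\kappa^2}\ge W+\frac{\theta^2W}{3\kappa^2}.$$

The upper bound in (G1) gives

$$\mathrm{Var}\big(\ell_j(X_t)-\ell_{j'}(X_s)\big)\le2\kappa^2d_\rho(s,t)^2+2|\ell_j-\ell_{j'}|^2.$$

So (F2) compares the process $\xi_t+2\theta(\ell_j(X_t)-\vartheta_j)$ with the process

$$\sqrt{1+8\kappa^2\theta^2}\;\xi_t+2\theta\big(\sqrt2\,\ell_j(X)-\vartheta_j\big).$$

By (14) and (15),

$$\mathbb EZ_2\le W+4\kappa^2\theta^2W+2\theta b.$$

Each $Z_i$ is a $\sqrt2$-Lipschitz function of $(\xi_t,X_t)_{t\in S}$. Hence, with probability at least $1-3e^{-4}>0.94$,

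$$Z_0\le W+4,\qquad Z_1\ge\mathbb EZ_1-4,\qquad Z_2\le\mathbb EZ_2+4.\tag{17}$$

*Step 3: one good time.* Assume (17), and let $t$ attain $Z_1$. By (16),

$$-\theta g(X_t)\ge Z_1-Z_0\ge\frac{\theta^2W}{3\kappa^2}-8\ge\frac{\theta^2W}{4\kappa^2}.$$

Since $Z_1\le\xi_t+\theta Q(X_t)$, we also have

$$\theta Q(X_t)\le Z_2-Z_1\le4\kappa^2\theta^2W+2\theta b+8\le5\kappa^2\theta^2W.$$

Thus $g(X_t)\le-\mu a/(4\kappa^2)$ and $|g(X_t)|\le Q(X_t)\le5\kappa^2\mu a\le a/20$. As $0\le|u|\le a$, it follows that $\big||u|+g(X_t)\big|\le a+g(X_t)$. Consequently,

$$G(X_t)^2\le a^2+2a\,g(X_t)+Q(X_t)^2\le a^2\Big(1-\frac{\mu}{2\kappa^2}+25\kappa^4\mu^2\Big)=q^4a^2.$$

The same time $t$ satisfies

$$\xi_t\ge Z_1-\theta Q(X_t)\ge W-4-5\kappa^2\theta^2W\ge W+1-6\kappa^2\theta^2W\ge W+1-\frac{a^2}W.$$

*Step 4: a wide set of good times.* Let $S^\circ=\{t\in S:G(X_t)\le q^2a\}$. This set is independent of $\xi$. By Step 3, the event

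$$\big\{\exists t\in S^\circ:\ \xi_t\ge W+1-a^2/W\big\}$$

has probability at least $0.94$. By Markov's inequality, its conditional probability given $(X_t)$ is at least $0.88$ with probability at least $1/2$. In that case $S^\circ$ is nonempty and $w(S^\circ)\ge W-a^2/W$, because otherwise (F1) would bound the conditional probability by $e^{-1/2}<0.88$.

Now put

$$\Delta=\min\Big\{\max_{t\in S'}G(X_t):\ \emptyset\ne S'\subset S,\ \ w(S')\ge W-a^2/W\Big\}.$$

The minimum is over a fixed nonempty family, so $\Delta$ is $1$-Lipschitz. We have just shown that $\mathbb P(\Delta\le q^2a)\ge1/2$. By (F1), $r=(\Delta-q^2a)_+$ satisfies $\mathbb P(r>y)\le e^{-y^2/2}$, and hence $\mathbb Ee^{r^2/4}\le2$. Let $S'$ be the first minimizer in a fixed enumeration, and apply (13). □

**Lemma 9.** *Assume (G1) and (G2). There are constants $c,C,\bar w$, depending only on $\gamma,\mathcal C,\kappa$, with the following property. If $S$ is a finite set of times with $w=w(S)\ge\bar w$, then for every $x\in\mathcal C$,*

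$$\mathbb P\Big(\min_{t\in S}\|X_t-x\|>C\mathfrak h(w)\Big)\le e^{-cw^2}.$$

**Proof.** *Step 1: parameters.* Let $\delta\in(0,1)$ be a small constant depending only on $\kappa$ and $\nu$, to be fixed in Step 3. Put $A=(C_0/\delta^2)^{1/\nu}$. The threshold $\bar w\ge C_0$ is chosen last. Set

$$h=2\mathfrak h(w),\qquad J=\lfloor w^{1/4}\rfloor,\qquad\chi=q^{1/3},$$

$$\eta_k=\frac{2Ah}{\delta\chi^{2k}},\qquad b_k=\delta\chi^{\nu k/2}w+\sqrt w.$$

Since $\Psi(h)\le w^2$, Condition (G2) gives

$$\varphi(\eta_k/2)\le\varphi(Ah\chi^{-k})\le\Psi(Ah\chi^{-k})\le b_k^2.\tag{18}$$

Apply Lemma 7(a) with $s=\delta\chi^k$. Since $\nu\le2$, we have $sw\le b_k$. We obtain a covering of $w\mathbb K$ by $N^{(k)}$ balls of radius $\eta_k$, with

$$\sqrt{2\ln N^{(k)}}\le2b_k.\tag{19}$$

Let $s_k=s_0q^k$, where $s_0$ is chosen so that $\sum_{k=0}^Js_k^2=1$. Then $\sqrt{1-q^2}\le s_0\le1$. The claim concerns only the law of the series, so we may assume that

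$$X_t=\sum_{k=0}^Js_kX_t^{(k)},$$

where $X^{(0)},\dots,X^{(J)}$ are independent copies of the whole series.

*Step 2: recursive selection.* Put $A_1=5A_0+2/\sqrt{1-q^2}$. We construct numbers $r_k\ge0$, and from them

$$a_0=A_1b_0,\qquad a_{k+1}=qa_k+r_k/q+A_1b_{k+1}.\tag{20}$$

We also construct nonempty sets $S=S_0\supset S_1\supset\cdots$ and vectors $u_k\in H_0$ with $|u_k|\le a_k$. The triple $(S_k,u_k,a_k)$ depends only on $X^{(0)},\dots,X^{(k-1)}$, and

$$\Big\|\sum_{l<k}s_lX_t^{(l)}-x-s_ku_k\Big\|\le2Ah+4\sum_{l<k}s_l\eta_l\qquad\text{for all }t\in S_k.\tag{21}$$

A suitable $u_0$ exists by (18) with $k=0$, Lemma 7(b) and the density of $H_0$.

At stage $k\le J$, stop unless $a_k\le w/2\le w(S_k)$. If we do not stop, Lemma 8 applies conditionally on the earlier copies, with $S_k,u_k,a_k,\eta_k$ and the series $X^{(k)}$. Indeed, its lower bound on $a$ follows from (18) and $a_k\ge5A_0b_k$. It provides $S'\subset S_k$ and $r_k$. For each $t\in S'$, there is then $v_t\in H$ with

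$$|v_t|\le q^2a_k+r_k\le qa_{k+1},\qquad\|u_k+X_t^{(k)}-v_t\|\le\eta_k.$$

Stop if $a_{k+1}>w$. Otherwise all $v_t$ lie in $w\mathbb K$. Partition $S'$ by assigning each $t$ to a covering ball that contains $v_t$, and let $S_{k+1}$ be a part of largest width. By Lemma 8, (9) and (19),

$$w(S_{k+1})\ge w(S_k)-2a_k^2/w-2b_k.\tag{22}$$

Pick $t'\in S_{k+1}$, and choose $u_{k+1}\in H_0$ with $|u_{k+1}|\le a_{k+1}$ and $\|qu_{k+1}-v_{t'}\|\le\eta_k$. Then

$$\|u_k+X_t^{(k)}-qu_{k+1}\|\le4\eta_k\qquad\text{for all }t\in S_{k+1}.\tag{23}$$

This gives (21) at stage $k+1$. To make the choice measurable, take the first pair $(S_{k+1},u_{k+1})$ in a fixed countable enumeration that satisfies $S_{k+1}\subset S_k$, $|u_{k+1}|\le a_{k+1}$, (22) and (23).

After a stop, set all remaining $r_k$ equal to $0$ and continue to define $a_k$ by (20).

*Step 3: the construction rarely stops.* Successive conditioning gives $\mathbb E\exp\big(\sum_{k\le J}r_k^2/4\big)\le2^{J+1}$. For large $w$, the event

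$$\sum_{k\le J}r_k^2\le\delta^2w^2\tag{24}$$

therefore has probability at least $1-e^{-\delta^2w^2/8}$.

In the rest of this step, $C'$ denotes constants depending only on $\kappa$ and $\nu$. For large $w$,

$$\sum_{k\le J+1}b_k\le\frac{\delta w}{1-\chi^{\nu/2}}+(J+2)\sqrt w\le C'\delta w.$$

On (24), the recursion (20) and the triangle inequality in $\ell^2$ give

$$\Big(\sum_{k\le J+1}a_k^2\Big)^{1/2}\le\frac1{1-q}\Big(\frac{\delta w}q+A_1\sum_{k\le J+1}b_k\Big)\le C'\delta w.$$

Fix $\delta$ so small that these bounds imply

$$\max_{k\le J+1}a_k\le w/2,\qquad\sum_{k\le J}\big(2a_k^2/w+2b_k\big)\le w/2.$$

By (22) and induction, the construction never stops on (24).

*Step 4: conclusion.* On (24), take $t\in S_{J+1}$. Since $s_l\le\chi^{3l}$, inequality (21) gives

$$\|X_t-x\|\le2Ah+\frac{8Ah}{\delta(1-\chi)}+\sigma wq^{J+1}.$$

By Lemma 4, $h\ge cw^{-2/\nu}$. Since $J+1\ge w^{1/4}$, the last term is at most $h$ for large $w$. □

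**Proof of Lemma 5.** Put $w=w_n$. Remove from $\{1,\dots,n\}$ a subset that is minimal for inclusion among those of width at least $w/2$. Repeat until the remainder is empty or has width less than $w/2$. This produces disjoint sets $S^1,\dots,S^m$.

Singletons have width $0$, so minimality and (9) give $w(S^j)\le w/2+\sqrt{2\ln2}$. A second use of (9) gives

$$w\le w/2+\sqrt{2\ln2}+\sqrt{2\ln(m+1)}.$$

Hence $m\ge2e^{w^2/10}$ for large $w$.

By Lemmas 9 and 4, each $S^j$ contains a time $t$ with $\|X_t-x\|\le C\mathfrak h(w)$, except with probability at most $e^{-c_1w^2}$. By Markov's inequality, more than half of the sets fail with probability at most $2e^{-c_1w^2}$. No independence between the sets is needed. □

**Proof of Lemma 6.** For $\lambda>0$, define the norm

$$\|z\|_\lambda=\inf_{v\in H}\big(|v|+\lambda\|z-v\|\big)=\sup\{f(z):\ |f|\le1,\ \|f\|\le\lambda\}.$$

The equality follows from the Hahn–Banach theorem. This norm is $1$-Lipschitz in the sense of (F1), and $\|z\|_\lambda\le\lambda\|z\|$. Put

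$$D=D(\lambda)=\max_{x\in\mathcal C}\mathbb E\|X-x\|_\lambda,\qquad\varepsilon=2D/\lambda.$$

By convexity and the symmetry of $X$, we have $\mathbb E\|X\|_\lambda\le D$ and $\|x\|_\lambda\le D$ for all $x\in\mathcal C$.

*Step 1: a small ball bound.* We claim that, for every $\lambda$,

$$\Psi(3\varepsilon)\le C(1+D^2).\tag{25}$$

The set $2D\mathbb K+\varepsilon\mathbb U$ contains $\{\|\cdot\|_\lambda<2D\}$. So it contains $\mathcal C$ and has $\gamma$-measure at least $1/2$. The first property and (F3) give

$$\Psi(3\varepsilon)\le\varphi(2\varepsilon)+2D^2.$$

The second property, Lemma 7(a) and Anderson's inequality give, for every $s>0$,

$$\varphi(2\varepsilon)\le\ln2+\varphi(s\varepsilon/2)+2s^2D^2.$$

Take $s=6(2C_0)^{1/\nu}$. By (G2), $\varphi(s\varepsilon/2)\le\Psi(s\varepsilon/2)\le\Psi(3\varepsilon)/2+C_0$. This proves (25).

The function $D$ is nondecreasing and continuous, because $\|z\|_\lambda\le\|z\|_{\lambda'}\le(\lambda'/\lambda)\|z\|_\lambda$ for $\lambda'\ge\lambda$. It tends to $0$ as $\lambda\to0$. It is unbounded, since otherwise $\varepsilon\to0$ as $\lambda\to\infty$, contradicting (25). So $D$ takes every positive value.

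*Step 2: all observations stay far away.* Put $w=1+w_n$ and $\delta=1/(4\kappa)$, and let $x_n$ attain the maximum defining $D$. By Sudakov's bound, we can partition $\{1,\dots,n\}$ into cells $S^1,\dots,S^m$, with $\sqrt{\ln m}\le Cw$, such that each $S^j$ lies within $d_\rho$-distance $\delta$ of some time $t_j$.

For $s,t\in S^j$ and $|f|,|f'|\le1$, Condition (G1) gives

$$\mathrm{Var}\big(f(X_t-X_{t_j})-f'(X_s-X_{t_j})\big)\le2\kappa^2d_\rho(s,t)^2+2\kappa^2\delta^2|f-f'|^2.$$

Comparison by (F2) with the process $\sqrt2\,\kappa\,(\xi_t+\delta f(X))$ yields

$$\mathbb E\max_{t\in S^j}\|X_t-X_{t_j}\|_\lambda\le\sqrt2\,\kappa(w+\delta D)\le\sqrt2\,\kappa w+D/2.$$

Thus the $1$-Lipschitz variable $\min_{t\in S^j}\|X_t-x_n\|_\lambda$ has mean at least $D/2-\sqrt2\,\kappa w$. Apply (F1) with deviation $\sqrt{2\ln m}+2$, and take a union bound over $j$. With probability at least $1-e^{-2}$,

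$$\min_{t\le n}\|X_t-x_n\|_\lambda\ge D/2-C_2w,$$

where $C_2$ depends only on $\kappa$.

Choose $\lambda$ so that $D=4C_2w$. On the above event,

$$\min_{t\le n}\|X_t-x_n\|\ge\frac D{4\lambda}=\frac\varepsilon8.$$

By (25), $3\varepsilon\ge\mathfrak h(Cw)$. By Lemmas 3 and 4, $\mathfrak h(Cw)\ge ch_n$. □
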